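# Fast Rates in Polynomial Time for Stochastic Submodular Maximization via Concave Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an expectation of monotone submodular functions from $T$ samples, subject to a matroid of rank $r$ on $n$ elements. Existing polynomial-time guarantees for general matroids reach the ratio $1-1/e$ with an additive error that decays no faster than $T^{-1/2}$. We give a polynomial-time algorithm with error $\tilde O(\sqrt{rn}/T)$. More generally, its $(1-1/e)$-regret on any sequence of functions is $\tilde O(\sqrt{rn})$, even against the best fractional solution. Two lower bounds show that the factor $\sqrt{rn}$ is the right one. Against fractional solutions, it is optimal among all algorithms when $n\le r^3$. Under a cardinality constraint, this yields the minimax regret $\tilde\Theta(\sqrt{r\min\{T,n,r^3\}})$. Against the integral optimum, no statistical query algorithm with polynomially many queries improves on it when $n\le r^2$.

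## 1 Introduction

Summarizing a corpus, seeding a cascade and placing facilities can all be modeled as maximizing a monotone submodular function under a matroid constraint. The continuous greedy algorithm [2] solves such problems within a factor $1-1/e$, and polynomially many function evaluations cannot give a better constant [13].

In applications the objective is often an expectation $f(S)=\mathbb E_{z\sim P}[f_z(S)]$ that is accessible only through samples $f_z$. Stochastic continuous greedy [4] then loses an additive term of order $T^{-1/3}$ after $T$ samples. Özcan and Ioannidis [1] separate two sources of this loss: the random sets used to estimate gradients, and the random instance $z$. They remove the first with polynomial estimators, describe the second as inherent, and propose online versions as future work.

This leaves open how much the randomness of $z$ must cost an efficient algorithm. For general matroids the best known bound is $\tilde O(\sqrt{r/T})$ [7], which is the usual price of estimating a mean. We show that this price stops being necessary once $T$ exceeds the size of the ground set. The reason is that the $1-1/e$ analysis is loose whenever the candidate solutions differ in value, and the slack is *linear* in these differences.

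Our contributions are as follows:

- We construct a concave upper estimator of a submodular function from $O(n\log T)$ value queries. It satisfies a correlation gap inequality with a surplus proportional to its mean absolute deviation (Lemma 2).
- We use it to obtain regret $\tilde O(\sqrt{rn})$ in polynomial time, for every matroid (Theorem 1). Hence $\tilde O(\sqrt{rn}/\varepsilon)$ samples suffice for expected value $(1-1/e)\mathrm{OPT}-\varepsilon$, in place of $\tilde O(r/\varepsilon^2)$.
- We prove a matching unconditional lower bound against the fractional benchmark for $n\le r^3$ (Theorem 2). For cardinality constraints we determine the minimax regret against this benchmark up to logarithms, with no upper limit on $n$ or $T$ (Corollary 1).
- We prove a matching statistical query lower bound for the stochastic problem itself, for $n\le r^2$ (Theorem 3). Both lower bounds hold for facility location with binary weights.

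## 2 Related Work

The $T^{-1/3}$ rate of Mokhtari et al. [4] was improved to $T^{-1/2}$ by Hassani et al. [5] and by Zhang et al. [6]. Hassani et al. also give a $T^{-1/2}$ lower bound. Our rate depends on $n$, and does not improve the worst case over all problem sizes.

In the online setting, Streeter and Golovin [8] obtain regret $O(\sqrt{rT\log n})$ under a cardinality constraint. Harvey, Liaw and Soma [7] obtain $O(\sqrt{rT\log(n/r)})$ for matroids, up to an arbitrarily small loss in the ratio. Si Salem et al. [9] obtain $\sqrt T$ regret for objectives with explicit concave relaxations.

Faster rates are known when there is a margin to exploit. Sadeghi et al. [10] obtain logarithmic regret for strongly DR-submodular functions. Quinn and Aggarwal [11] obtain horizon-independent regret, even with bandit feedback, at ratios strictly below that of the underlying approximation. This covers $1-1/e$ for cardinality constraints, where greedy achieves $1-(1-1/r)^r$. Their bound for general matroids at $1-1/e$ grows as $T^{2/3}$. Theorem 1 assumes no margin. For cardinality constraints it also improves on the bound $O(r^2\log n)$ that the margin gives (App. E), whenever $n\ll r^3$.

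Several of our ingredients are borrowed. The linear upper bounds are from [12], the Poisson process view of the correlation gap is from [3], and the weight $e^{s-1}$ is from non-oblivious local search [14, 6]. Exponential weighting over a convex body, and its volume analysis, follow [26, 15]. The instance in Theorem 3 is a discrete analogue of the negatively spiked models used for sparse regression [24, 25], and its analysis uses a tensor-power argument as in [23].

## 3 Technical Preliminary

**Submodularity and Matroids.** Let $V=\{1,\dots,n\}$ and $f(i\mid A)=f(A\cup\{i\})-f(A)$. A function is monotone and submodular if $f(i\mid A)\ge f(i\mid B)\ge0$ whenever $A\subseteq B$. All objective functions below are monotone, submodular, and take values in $[0,1]$.

We fix a matroid $(V,\mathcal I)$ of rank $r\geq1$, given by an independence oracle, and assume without loss of generality that it has no loops. Its polytope is $\mathcal C=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$. We write $\alpha=1-1/e$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nT)$.

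### 3.1 Multilinear Relaxation and Concave Closure

For $\mathbf y\in[0,1]^n$, the *multilinear relaxation* $G(\mathbf y)$ is $\mathbb E f(S)$ when $S$ contains each $i$ independently with probability $y_i$. The *concave closure* $f^+(\mathbf y)$ is the maximum of $\mathbb Ef(S)$ over all random sets with $\mathbb E\mathbf 1_S=\mathbf y$. Both agree with $f$ at integral points.

Given $\mathbf x\in\mathcal C$, swap rounding [16] returns in polynomial time a random $S\in\mathcal I$ with $\mathbb Ef(S)\ge G(\mathbf x)$ for every submodular $f$. It does not query $f$.

### 3.2 Problem Definition

In the *stochastic problem*, we receive value oracles for $T$ independent samples $f_z$, $z\sim P$. We wish to maximize $f=\mathbb E_z f_z$, and write $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$.

In the *online problem*, an arbitrary sequence $f_1,\dots,f_T$ is fixed in advance. In round $t$ we choose $S_t\in\mathcal I$ and then receive a value oracle for $f_t$. The *fractional regret* is

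$$\mathrm{Reg}^+_T=\alpha\max_{\mathbf y\in\mathcal C}\sum_{t=1}^Tf_t^+(\mathbf y)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$

The usual $(1-1/e)$-regret restricts $\mathbf y$ to integral points, so it is at most $\mathrm{Reg}_T^+$. The standard analyses of greedy and continuous greedy apply equally to the fractional benchmark, because they bound the optimum by affine functions.

Suppose we run an online algorithm on $T$ samples and output $S=S_t$ for a uniformly random $t$. Since $S_t$ is independent of the $t$-th sample, a regret bound $R$ gives

$$\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}-R/T.\tag{1}$$

### 3.3 Log-Concave Distributions

We use two known results.

**Fact 1** (Brascamp–Lieb [18]; see [19] for convex domains). *Let $\pi$ have density proportional to $e^{-\Psi}$ on an open convex set, where $\Psi$ is $C^2$ and $\nabla^2\Psi\succ0$. Every bounded Lipschitz function $\varphi$ satisfies $\mathrm{Var}_\pi\varphi\le\mathbb E_\pi[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi]$.*

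**Fact 2** (see [20]). *Suppose a convex body in $\mathbb R^n$ has a membership oracle, contains a known ball of radius $\rho_0$, and has diameter at most $\rho_1$. Let $\Psi$ be a convex function on it, given by an evaluation oracle, with $\max\Psi-\min\Psi\le K$. One can sample from the density proportional to $e^{-\Psi}$, within total variation distance $\xi$, in time $\mathrm{poly}(n,\rho_1/\rho_0,K,1/\xi)$.*

## 4 Main Results

### 4.1 Concave Estimator

Fix $f$, a point $\mathbf x\in[0,1]^n$ and an even integer $M\ge2$. For $s\ge0$, let $R(s)$ be a random set containing each $i$ independently with probability $1-e^{-sx_i}$.

Independently for $j=1,\dots,M$, draw $s_j$ from the density $\rho(s)=e^{s-1}/\alpha$ on $[0,1]$, and then draw $R_j$ distributed as $R(s_j)$. Let $A_j=R_1\cup\dots\cup R_j$ and $A_0=\emptyset$. Define

$$\ell_A(\mathbf y)=f(A)+\sum_{i\in V}y_if(i\mid A),\qquad\bar\ell=\frac1M\sum_{j=1}^M\ell_{R_j}.$$

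The *concave estimator of $f$ at $\mathbf x$* is the random function

$$U(\mathbf y)=\min\Big\{1,\ \ \bar\ell(\mathbf y),\ \ \frac{M\bar\ell(\mathbf y)-f(A_M)}{M-1},\ \ \min_{1\le j\le M}\ell_{A_j}(\mathbf y)\Big\}.\tag{2}$$

Constructing it takes $2M(n+1)$ value queries. The second term is an ordinary sampled linearization. The third and fourth terms lower it at points where it lies far below or far above $f(A_M)$.

**Lemma 1.** *Every realization of $U$ is concave and satisfies $f^+\le U\le1$ on $[0,1]^n$. Moreover, $\sum_iy_i(\partial_iU(\mathbf y))^2\le2$ almost everywhere on $[0,1]^n$.*

*Proof.* For every set $O$, monotonicity and submodularity give $f(O)\le f(O\cup A)\le\ell_A(\mathbf 1_O)$. They also give

$$f(A_M)-f(O)\le f(O\cup A_M)-f(O)\le\sum_{j=1}^M\big(f(O\cup R_j)-f(O)\big)\le M\big(\bar\ell(\mathbf 1_O)-f(O)\big).$$

Thus every term of (2) is at least $f(O)$ at $\mathbf 1_O$. As a minimum of affine functions, $U$ is concave, so Jensen's inequality gives $U\ge f^+$.

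Each affine piece $a+\mathbf v^\top\mathbf y$ has $0\le v_i\le2$ and $a\ge f(\emptyset)\ge0$. Where it attains the minimum, $\mathbf v^\top\mathbf y\le1$, and hence $\sum_iy_iv_i^2\le2$. ∎

The correlation gap inequality [3] states that $f^+(\mathbf x)\le G(\mathbf x)/\alpha$. The next lemma adds a surplus term to it.

**Lemma 2.** *Let $\pi$ be any distribution on $[0,1]^n$ with mean $\mathbf x$, and let $U$ be the concave estimator of $f$ at $\mathbf x$. Then*

$$\mathbb E\Big[\mathbb E_\pi U+\frac1{4M}\,\mathbb E_\pi\big|U-\mathbb E_\pi U\big|\Big]\le\frac{G(\mathbf x)}\alpha+\alpha^{M/2},$$

*where the outer expectation is over $R_1,\dots,R_M$.*

The proof is in App. A.

### 4.2 Exponential Weights with an Entropic Prior

Exponential weighting with learning rate $\eta$ loses about $\eta\,\mathrm{Var}_\pi U$ per round. This loss is quadratic in the fluctuations of $U$, whereas the surplus in Lemma 2 is linear. If the fluctuations are small, the surplus therefore pays for a learning rate much *larger* than one. We keep them small with a prior built from $H(\mathbf y)=\sum_iy_i\ln y_i$.

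**Lemma 3.** *Let $\pi$ have density proportional to $e^{W-\lambda H}$ on $\mathcal C$, where $\lambda>0$ and $W$ is concave and Lipschitz on $\mathbb R^n$. Let $\eta=\sqrt\lambda/(16M^2)$. Every realization of (2) satisfies*

$$\frac1\eta\ln\mathbb E_\pi e^{\eta U}\le\mathbb E_\pi U+\frac1{4M}\,\mathbb E_\pi\big|U-\mathbb E_\pi U\big|+2e^{-M}.$$

The proof is in App. B. The remaining cost is that of locating the best solution under the prior, which is $\tilde O(n+\lambda r)/\eta$. This is smallest at $\lambda=n/r$.

> **Algorithm 1**
>
> Set $M=2\lceil3\ln T\rceil$, $\lambda=n/r$ and $\eta=\sqrt\lambda/(16M^2)$. For $t=1,\dots,T$:
>
> 1. Let $\pi_t$ have density proportional to $\exp\big(\eta\sum_{s<t}U_s-\lambda H\big)$ on $\mathcal C$, and let $\bar{\mathbf x}_t$ be its mean.
> 2. By averaging approximate samples from $\pi_t$, compute $\mathbf x_t\in\mathcal C$ with $\mathbb E\|\mathbf x_t-\bar{\mathbf x}_t\|_1\le1/(MT)$.
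> 3. Play the set $S_t$ obtained by swap rounding $\mathbf x_t$.
> 4. Construct the concave estimator $U_t$ of $f_t$ at $\mathbf x_t$.

**Theorem 1.** *For every matroid and every $T\ge2$, Algorithm 1 runs in time $\mathrm{poly}(n,T)$, makes $O(n\log T)$ value queries per round, and satisfies*

$$\mathrm{Reg}_T^+\le16M^2\sqrt{rn}\,\ln\frac{enT}r+5=O\big(\sqrt{rn}\,\log^2T\,\log(nT)\big).$$

*In the stochastic problem, it outputs $S\in\mathcal I$ with $\mathbb Ef(S)\ge(1-1/e)\,\mathrm{OPT}-\tilde O(\sqrt{rn}/T)$.*

The proof is in App. C. In contrast to the guarantee of [1], this bound has no bias term and no term for the variance of $z$.

### 4.3 Lower Bounds

Below, $c$ and $C$ denote positive absolute constants. A *hitting function* is a function $S\mapsto\mathbb 1[S\cap B\ne\emptyset]$ for some $B\subseteq V$. The first lower bound places no limit on time or queries.

**Theorem 2.** *Suppose $\min\{T,n,r^3\}\ge Cr$. For the uniform matroid of rank $r$ on $n$ elements, every online algorithm has*

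$$\mathrm{Reg}^+_T\ge c\sqrt{r\min\{T,n,r^3\}}$$

*on some sequence of hitting functions. The same holds for a partition matroid with these parameters.*

**Corollary 1.** *Under a cardinality constraint with $\min\{T,n,r^3\}\ge Cr$, the minimax fractional regret is $\tilde\Theta\big(\sqrt{r\min\{T,n,r^3\}}\big)$, and it is attained in polynomial time.*

The proofs are in App. D and App. E.

For the integral benchmark, the obstacle is computational. To see this, run Algorithm 1 with $\eta=1/(4M)$ and with $\pi_1$ uniform over the bases. The inequality of Lemma 3 then holds simply because $U\in[0,1]$. The argument of App. C bounds the usual regret by $O(r\log(en/r)\log T)$, but this variant takes exponential time.

We therefore turn to the statistical query model [22], a standard source of evidence for computational limits. The oracle $\mathrm{VSTAT}(T)$ stands in for $T$ samples. Given any function $\varphi(z)\in[0,1]$ with mean $\mu$ under $P$, it returns $\mu$ up to an error of $\max\{1/T,\sqrt{\mu(1-\mu)/T}\}$. A query may depend on the whole function $f_z$, and computation between queries is unrestricted.

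**Theorem 3.** *Suppose $N=\min\{T,n,r^2\}\ge Cr$. There is a partition matroid of rank $r$ on $n$ elements with the following property. For every randomized algorithm that makes $q\geq1$ queries to $\mathrm{VSTAT}(T)$ and outputs $S\in\mathcal I$, there are a distribution over hitting functions and a valid oracle for which*

$$\mathbb Ef(S)\le(1-1/e)\,\mathrm{OPT}-\frac{c\sqrt{rN}}{T\ln^3(qn)}.$$

The proof is in App. F. For $Cr\le n\le r^2$, the bound matches the rate $\sqrt{r/T}$ of [7] when $T\le n$, and it matches Theorem 1 when $T\ge n$. It is a theorem about statistical queries, and does not rule out every polynomial-time algorithm. Algorithm 1 itself uses individual samples.

## 5 Problem Examples

The following objectives from [1] take values in $[0,1]$, so Theorem 1 applies to them directly. Let $h(s)=\ln(1+s)$.

**Data Summarization.** Here $f_z(S)=\sum_jh\big(\sum_{i\in S\cap P_j}w_{i,z}\big)$, where the sets $P_j$ partition the tokens and the weights of document $z$ sum to one. Additive error $\varepsilon$ is reached with $\tilde O(\sqrt{rn}/\varepsilon)$ documents.

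**Influence Maximization.** Here $f_z(S)$ is $h$ of the fraction of nodes reached from $S$ in the live-edge graph $z$. The same number of sampled graphs suffices, for any distribution over graphs.

**Facility Location.** Here $f_z(S)=h(\max_{i\in S}w_{i,z})$, where $w_{i,z}\in[0,1]$ is the utility of facility $i$ to customer $z$. With binary weights, $f_z$ is $\ln2$ times a hitting function. Theorems 2 and 3 thus apply to this problem as well.

## 6 Conclusions

A polynomial-time algorithm can reach the ratio $1-1/e$ with additive error $\tilde O(\sqrt{rn}/T)$ on every matroid. Up to logarithms, the underlying regret bound is optimal against fractional solutions for $n\le r^3$, and statistical query algorithms cannot improve the error for $n\le r^2$. We have not determined the best efficient rate for the integral benchmark when both $n$ and $T$ exceed $r^2$. Log-concave sampling is also expensive, and a first-order method with the same guarantee would be of practical interest.

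## Appendix

### A Proof of Lemma 2

Let $\mathbf Y\sim\pi$ be independent of the pairs $(s_j,R_j)$. Put $u=U(\mathbf Y)$ and $\delta=\mathbb E[\bar\ell(\mathbf Y)-u]$, where expectations are over all the randomness.

Let $g(s)=\mathbb Ef(R(s))$. Differentiating the multilinear relaxation gives

$$g'(s)=\mathbb E\sum_ix_if(i\mid R(s)).$$

This derivative is nonnegative by monotonicity and nonincreasing by submodularity.

**The mean.** Since $\bar\ell$ is affine and $\mathbb E\mathbf Y=\mathbf x$,

$$\mathbb Eu+\delta=\frac1\alpha\int_0^1e^{s-1}\big(g(s)+g'(s)\big)\,ds=\frac{g(1)-g(0)/e}\alpha\le\frac{G(\mathbf x)}\alpha.\tag{3}$$

The last step uses $1-e^{-x_i}\le x_i$ and $g(0)\ge0$.

**Deviations below $f(A_M)$.** The third term of (2) gives $f(A_M)-u\le M(\bar\ell(\mathbf Y)-u)$. The right side is nonnegative by the second term. Hence

$$\mathbb E\big(f(A_M)-u\big)_+\le M\delta.\tag{4}$$

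**Growth of $f(A_j)$.** Let $a_j=\mathbb E[u-f(A_j)]$. This sequence is nonincreasing, and $a_0\le1$. Let $\sigma_j=s_1+\dots+s_j$. Given $s_1,\dots,s_j$, the set $A_j$ is distributed as $R(\sigma_j)$. The fourth term of (2) therefore gives

$$a_j\le\mathbb Eg'(\sigma_j),\qquad1\le j\le M.\tag{5}$$

Let $\tau=\mathbb Es_1=1/(e-1)$, and let $s^*$ be an independent variable with density $s\rho(s)/\tau$ on $[0,1]$. On $[0,1]$, the density of $s_1+s_2$ is

$$se^{s-2}/\alpha^2=\tau s\rho(s)\le s\rho(s)/\tau.$$

So $s_1+s_2$ stochastically dominates $s^*$. Since $g'$ is nonincreasing, for $2\le j\le M$ we get

$$\begin{aligned}a_{j-2}-a_j\ \ge\ a_{j-2}-a_{j-1}&=\mathbb E\big[g(\sigma_{j-2}+s_{j-1})-g(\sigma_{j-2})\big]\\&\ge\mathbb E\big[s_{j-1}\,g'(\sigma_{j-2}+s_{j-1})\big]\\&=\tau\,\mathbb Eg'(\sigma_{j-2}+s^*)\ \ge\ \tau\,\mathbb Eg'(\sigma_j)\ \ge\ \tau a_j,\end{aligned}$$

where the last step is (5). As $1+\tau=1/\alpha$, we have $a_j\le\alpha a_{j-2}$. Thus $a_M\le\alpha^{M/2}$.

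**Conclusion.** Together with (4), this gives

$$\mathbb E|u-f(A_M)|=a_M+2\,\mathbb E\big(f(A_M)-u\big)_+\le\alpha^{M/2}+2M\delta.$$

The value $f(A_M)$ does not depend on $\mathbf Y$, so $\mathbb E_\pi|U-\mathbb E_\pi U|\le2\,\mathbb E_\pi|U-f(A_M)|$. Consequently,

$$\frac1{4M}\,\mathbb E\,\mathbb E_\pi|U-\mathbb E_\pi U|\le\delta+\alpha^{M/2}.$$

Adding $\mathbb Eu$ to both sides and applying (3) proves the lemma. ∎

### B Proof of Lemma 3

If $W$ is smooth, then $\nabla^2(\lambda H-W)\succeq\lambda\,\mathrm{diag}(1/y_i)$ in the interior of $\mathcal C$. Fact 1 gives

$$\mathrm{Var}_\pi\varphi\le\frac1\lambda\,\mathbb E_\pi\sum_iy_i(\partial_i\varphi)^2.\tag{6}$$

Mollifying a Lipschitz concave $W$ gives smooth concave functions that converge to it uniformly. So (6) holds for every $W$ in the lemma.

We derive an exponential tail bound from (6) as in [21]. Let $Z=U-\mathbb E_\pi U$, $\psi(\theta)=\mathbb E_\pi e^{\theta Z}$ and $\kappa=\sqrt\lambda/2$. Applying (6) to $\varphi=e^{\theta Z/2}$ and using Lemma 1,

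$$\psi(\theta)-\psi(\theta/2)^2\le\frac{\theta^2}{2\lambda}\psi(\theta).$$

For $|\theta|\le\kappa$, this implies $\ln\psi(\theta)\le\theta^2/\lambda+2\ln\psi(\theta/2)$. Since $\mathbb E_\pi Z=0$, we have $2^k\ln\psi(\theta/2^k)\to0$ as $k\to\infty$. Iterating yields $\ln\psi(\theta)\le2\theta^2/\lambda\le1/2$. Therefore

$$\mathbb E_\pi e^{\kappa|Z|}\le\psi(\kappa)+\psi(-\kappa)\le4.\tag{7}$$

Next,

$$\frac1\eta\ln\mathbb E_\pi e^{\eta Z}\le\frac1\eta\,\mathbb E_\pi\big[e^{\eta Z}-1-\eta Z\big]\le\mathbb E_\pi\Big[\frac\eta2Z^2e^{\eta|Z|}\Big].$$

Recall that $\eta=\kappa/(8M^2)$. We bound the last integrand in two cases.

- If $\kappa|Z|\le2M$, then $\eta|Z|\le1/(4M)$ and $e^{\eta|Z|}\le2$. The integrand is at most $|Z|/(4M)$.
- If $\kappa|Z|>2M$, we use $|Z|\le1$. The integrand is at most $\frac12e^{2\eta|Z|}\le\frac12e^{\kappa|Z|/2}\le\frac12e^{-M}e^{\kappa|Z|}$.

By (7), the expectation is at most $\mathbb E_\pi|Z|/(4M)+2e^{-M}$. ∎

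### C Proof of Theorem 1

**One round.** Define $\Phi_t(U)=\eta^{-1}\ln\mathbb E_{\pi_t}e^{\eta U}$, which lies in $[0,1]$ for every concave estimator $U$. Let $G_t$ be the multilinear relaxation of $f_t$. Condition on the rounds before $t$.

Let $\bar U_t$ be the concave estimator of $f_t$ at the exact mean $\bar{\mathbf x}_t$. Our choice of $M$ gives $\alpha^{M/2}\le1/T$ and $e^{-M}\le1/T$. Lemmas 3 and 2 then yield

$$\mathbb E\,\Phi_t(\bar U_t)\le G_t(\bar{\mathbf x}_t)/\alpha+3/T.$$

Generate $U_t$ and $\bar U_t$ from the same variables $s_j$ and the same uniform thresholds. An estimator depends on its base point only through the sets $R_j$. So the two estimators differ with probability at most $M\,\mathbb E\|\mathbf x_t-\bar{\mathbf x}_t\|_1\le1/T$.

The function $G_t$ is $1$-Lipschitz in the $\ell_1$ norm. Together with swap rounding, this gives $G_t(\bar{\mathbf x}_t)\le\mathbb Ef_t(S_t)+1/T$. Combining these bounds,

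$$\alpha\,\mathbb E\,\Phi_t(U_t)\le\mathbb Ef_t(S_t)+\frac{1+4\alpha}T\le\mathbb Ef_t(S_t)+\frac4T.\tag{8}$$

**All rounds.** The normalizing constants of the densities $\pi_t$ telescope, so

$$\sum_{t=1}^T\Phi_t(U_t)=\frac1\eta\ln\mathbb E_{\pi_1}\exp\Big(\eta\sum_{t=1}^TU_t\Big).$$

Fix $\mathbf y^*\in\mathcal C$ and let $\mathcal C'=(1-1/T)\mathbf y^*+(1/T)\mathcal C\subseteq\mathcal C$. By Lemma 1, each $U_t$ is concave and nonnegative on $\mathcal C$. Hence on $\mathcal C'$,

$$\sum_tU_t\ge(1-1/T)\sum_tU_t(\mathbf y^*)\ge\sum_tf_t^+(\mathbf y^*)-1.$$

For $\mathbf y\in\mathcal C$ with $\|\mathbf y\|_1=s\le r$, we have $0\le-H(\mathbf y)\le s\ln(n/s)\le r\ln(en/r)$. Since $\mathrm{vol}(\mathcal C')=T^{-n}\mathrm{vol}(\mathcal C)$ and $\lambda r=n$,

$$\pi_1(\mathcal C')\ge T^{-n}e^{-\lambda r\ln(en/r)}=(enT/r)^{-n}.$$

It follows that

$$\sum_t\Phi_t(U_t)\ge\sum_tf_t^+(\mathbf y^*)-1-\frac n\eta\ln\frac{enT}r.$$

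We have $n/\eta=16M^2\sqrt{rn}$, so summing (8) proves the regret bound. The stochastic guarantee follows from (1).

**Running time.** The polytope $\mathcal C$ lies in the unit cube and contains $\mathrm{conv}\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\}$. Membership in it can be tested in polynomial time [17]. The logarithm of the unnormalized density of $\pi_t$ is concave, varies by at most $\eta T+n\ln(en/r)$, and can be evaluated without further value queries. Thus Fact 2 applies.

The average of $K$ independent samples, each within total variation distance $\xi$ of $\pi_t$, has expected $\ell_1$ error at most $n(\xi+K^{-1/2})$. Polynomial values of $K$ and $1/\xi$ therefore suffice for step 2. ∎

### D Proof of Theorem 2

Let $N=\lfloor\min\{T,c_0n,c_0r^3\}\rfloor$ for a small constant $c_0$. If $C$ is large enough, then $N\ge2r$ and $r\ge2$. Set

$$m=2\Big\lfloor\frac n{2r}\Big\rfloor,\qquad\varepsilon=\frac16\sqrt{\frac rN},\qquad p=\frac{1-\varepsilon}r.$$

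Choose disjoint parts $V_1,\dots,V_r$ of size $m$. The partition matroid allows one element from each part. Leftover elements have no value and share the budget of $V_1$.

For $t\le N$, let $B_t$ contain each element of the parts independently with probability $p$, and let $f_t$ be its hitting function. For $t>N$, let $B_t=\emptyset$. Note that $f_t^+(\mathbf y)=\min\{1,\sum_{i\in B_t}y_i\}$.

**The algorithm.** The set $S_t$ has at most $r$ elements and is independent of $B_t$. Moreover,

$$(1-p)^r\ge e^{-rp}(1-rp^2)\ge(1+\varepsilon-2/r)/e.$$

So $\mathbb Ef_t(S_t)\le\alpha-(\varepsilon-2/r)/e$ for $t\le N$.

**The benchmark.** Split each part into $m/2$ pairs. In each pair, the *winner* is the element that belongs to more of the sets $B_t$, with ties broken by index. Give each winner weight $2/m$ and all other elements weight zero. The resulting vector $\mathbf y$ lies in the polytope of both matroids.

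Let $D$ be the difference between the two counts in a pair. It is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2=2Np(1-p)\ge N/(2r)\ge1$, and $\mathbb ED^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|D|\ge\sigma^3/\sqrt{\mathbb ED^4}\ge\sigma/2$.

The expected count of a winner is $Np+\mathbb E|D|/2$. By symmetry among the rounds, the winner belongs to a given $B_t$, $t\le N$, with probability

$$p+\frac{\mathbb E|D|}{2N}\ \ge\ \frac{1-\varepsilon}r+\frac1{4\sqrt{2rN}}\ \ge\ \frac1r.$$

Different pairs are independent. Hence $\sum_{i\in B_t}y_i$ stochastically dominates $\frac2m\mathrm{Bin}(rm/2,1/r)$, which has mean $1$ and variance at most $2/m$. It follows that

$$\mathbb Ef_t^+(\mathbf y)\ge1-\tfrac12\sqrt{2/m}\ge1-1/\sqrt m.$$

**Conclusion.** The expected regret is at least $N\big((\varepsilon-2/r)/e-1/\sqrt m\big)$. For small enough $c_0$, the bound $N\le c_0r^3$ gives $2/r\le\varepsilon/4$, and $N\le c_0n$ gives $1/\sqrt m\le\varepsilon/8$. The expected regret is then at least $N\varepsilon/8=\sqrt{rN}/48$. Some fixed sequence attains at least this value. ∎

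### E Proof of Corollary 1

Given Theorems 1 and 2, it remains to obtain fractional regret $O(\sqrt{rT\log n})$ and $O(r^2\log n)$. Both follow from the online greedy algorithm of [8]. We include the argument because our benchmark is fractional.

Run $r$ copies of multiplicative weights over $V$, with parameter $\gamma\in(0,1]$. In round $t$, copy $j$ adds an element to $S_{t,j-1}$ to form $S_{t,j}$, starting from $S_{t,0}=\emptyset$. Its gain for element $i$ is $f_t(i\mid S_{t,j-1})$. By the standard guarantee, each copy earns in expectation at least $1-\gamma$ times the total gain of its best element, minus $(\ln n)/\gamma$.

Fix $\mathbf y\in\mathcal C$, and put $F^*=\sum_tf_t^+(\mathbf y)$ and $F_j=\mathbb E\sum_tf_t(S_{t,j})$. Since $\ell_A\ge f^+$ and $\|\mathbf y\|_1\le r$,

$$F_j-F_{j-1}\ge\frac{1-\gamma}r(F^*-F_{j-1})-\frac{\ln n}\gamma.$$

Therefore

$$F^*-F_r\le\Big(1-\frac{1-\gamma}r\Big)^rF^*+\frac{r\ln n}\gamma.$$

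The coefficient of $F^*$ is at most $1/e+\gamma$, and optimizing $\gamma$ gives regret $O(\sqrt{rT\log n})$. The coefficient is also at most $\exp\big(-(1-\gamma)-(1-\gamma)^2/(2r)\big)$. For $\gamma=1/(4r)$ this is at most $1/e$, and the regret is at most $4r^2\ln n$. ∎

### F Proof of Theorem 3

**The instance.** Assume $C\ge8$, and set

$$a=\big\lfloor\sqrt{N/(2r)}\big\rfloor\ge2,\qquad m=a^2,\qquad d=m-a,\qquad b=\lfloor r/d\rfloor.$$

Since $N\le r^2$, we have $m/2\le d\le r/2$. It follows that $r/2\le bd\le r$, that $bdm\le n/2$, and that $N/16\le bm^2\le N$.

The elements are triples $(j,i,v)\in[b]\times[d]\times[m]$. An independent set contains at most one triple for each pair $(j,i)$. We add elements and parts of no value to reach exactly $n$ elements and rank $r$.

The hidden solution is $o=(o^1,\dots,o^b)$, where the words $o^j\in[m]^d$ are independent and uniform. For a parameter $\beta\in(0,1]$, a sample from $P_o$ is drawn as follows.

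- With probability $1-\beta$, it is the zero function.
- Otherwise, choose $j\in[b]$ uniformly. Choose $w\in[m]^d$ uniformly among the words that agree with $o^j$ in *exactly one* position. The sample $z=(j,w)$ is the hitting function of $\{(j,i,w_i):i\in[d]\}$.

The set $\{(j,i,o_i^j)\}_{j,i}$ hits every nonzero sample, so $\mathrm{OPT}=\beta$.

Let $Q=\mathbb E_oP_o$. By symmetry, the word $w$ is uniform under $Q$. We have

$$(1-1/m)^d\ge e^{-d/(m-1)}=e^{-a/(a+1)}\ge\frac1e\Big(1+\frac1{a+1}\Big).$$

Hence every fixed $S\in\mathcal I$ satisfies

$$\mathbb E_o\,\mathbb E_{P_o}f_z(S)=\mathbb E_Qf_z(S)\le\beta\Big(\alpha-\frac1{e(a+1)}\Big).\tag{9}$$

It remains to show that statistical queries cannot tell $P_o$ from $Q$.

**Lemma 4.** *There is an absolute constant $K\ge1$ with the following property. For every query $\varphi$, with $\mu=\mathbb E_Q\varphi$, and every even $k\ge2$,*

$$\Big(\mathbb E_o\big|\mathbb E_{P_o}\varphi-\mu\big|^k\Big)^{1/k}\le Kk^{3/2}\sqrt{\frac{\beta\,\mu(1-\mu)}{bm^2}}.$$

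*Proof.* We first consider a single block. Inner products and the norm $\|\cdot\|$ refer to a uniform $w\in[m]^d$.

For $v\in[m]^d$, let $L_v$ be the density of the uniform distribution on words that agree with $v$ in exactly one position. With $\zeta_i=m\mathbb 1[w_i=v_i]-1$,

$$L_v=\frac1d\sum_{i=1}^d(1+\zeta_i)\prod_{i'\ne i}\Big(1-\frac{\zeta_{i'}}{m-1}\Big)=\sum_{I\subseteq[d]}c_{|I|}\prod_{i\in I}\zeta_i,\qquad c_s=\frac{(-1)^s(1-sm/d)}{(m-1)^s}.$$

The variables $\zeta_i$ are independent and have mean zero. Therefore

$$\chi(v,v'):=\langle L_v-1,L_{v'}-1\rangle=\sum_{I\ne\emptyset}c_{|I|}^2\prod_{i\in I}\big(m\mathbb 1[v_i=v_i']-1\big).$$

Let $J$ be the number of positions where $v$ and $v'$ agree. The absolute values of the $d$ factors $m\mathbb 1[v_i=v'_i]-1$ sum to at most $(m-1)(J+1)$. With $\theta=(J+1)/(m-1)\le1$, we get

$$|\chi(v,v')|\le\sum_{s\ge1}\Big(\frac{sm}d-1\Big)^2\frac{\theta^s}{s!}\le\frac\theta{(a-1)^2}+4\theta^2\sum_{s\ge2}\frac{s^2}{s!}=O\Big(\frac{(J+1)^2}{m^2}\Big).$$

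Here we used $m/d-1=1/(a-1)$ and $(a-1)^2\ge m/4$.

For independent uniform $v$ and $v'$, we have $J\sim\mathrm{Bin}(d,1/m)$ and $\mathbb Ee^J\le e^{e-1}$. Thus $(\mathbb E(J+1)^{2k})^{1/(2k)}=O(k)$. For any function $\psi$ of $w$, the Cauchy–Schwarz inequality now gives

$$\mathbb E_v\langle L_v-1,\psi\rangle^k=\big\langle\mathbb E_v(L_v-1)^{\otimes k},\psi^{\otimes k}\big\rangle\le\big(\mathbb E_{v,v'}\chi^k\big)^{1/2}\|\psi\|^k\le\Big(\frac{O(k)\,\|\psi\|}m\Big)^k.\tag{10}$$

We now combine the blocks. Put $\psi_j=\varphi(j,\cdot)-\mu$ and $\Delta_j=\langle L_{o^j}-1,\psi_j\rangle$. Then

$$\mathbb E_{P_o}\varphi-\mu=\frac\beta b\sum_j\Delta_j,\qquad\frac\beta b\sum_j\|\psi_j\|^2\le\mathrm{Var}_Q\varphi\le\mu(1-\mu).$$

The variables $\Delta_j$ are independent, and they have mean zero because $\mathbb E_vL_v=1$. The Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_j\Delta_j\Big\|_{L^k}\le2\sqrt k\,\Big(\sum_j\|\Delta_j\|_{L^k}^2\Big)^{1/2}.$$

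Substituting (10) proves the lemma. ∎

**Choice of parameters.** Let $k$ be the least even integer with $k\ge\ln(2e(a+1)q)$, so that $k=O(\ln(qn))$. Set

$$\beta=\frac{bm^2}{2e^2K^2k^3T}.$$

Since $bm^2\le N\le T$, we have $\beta\le1$.

Fix a query $\varphi$, and write $\mu_o=\mathbb E_{P_o}\varphi$ and $D=|\mu_o-\mu|$. By Lemma 4 and Markov's inequality, with probability at least $1-e^{-k}$ over $o$,

$$D^2\le\frac{\mu(1-\mu)}{2T}\le\frac{\mu_o(1-\mu_o)+D}{2T}\le\frac{\max\{\mu_o(1-\mu_o),D\}}T.$$

In that event, $\mu$ is a valid answer of $\mathrm{VSTAT}(T)$ for $P_o$.

**Conclusion.** Let the oracle answer $\mathbb E_Q\varphi$ whenever this is valid, and the true mean otherwise. Fix the random choices of the algorithm, and consider the run in which every answer is $\mathbb E_Q\varphi$. The queries and the output of this run do not depend on $o$. The actual run coincides with it except with probability at most $qe^{-k}\le1/(2e(a+1))$.

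No set has value above $\beta$. So (9) gives, on average over $o$ and the algorithm's choices,

$$\mathbb Ef(S)\le\alpha\beta-\frac\beta{2e(a+1)}.$$

The same bound holds for some fixed $o$. Finally, $bm^2\ge N/16$ and $a+1=O(\sqrt{N/r})$ give

$$\frac\beta{2e(a+1)}=\Omega\Big(\frac{\sqrt{rN}}{T\ln^3(qn)}\Big).\qquad∎$$
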